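# The Price of Missing Switching Points in Constrained Continuous Time Jump Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

A feasible discounted continuous time jump Markov decision process with $K$ constraints is known to have an optimal nonrandomized stationary policy with at most $K$ switching points. This paper studies what is lost, in the worst case, when only $K-j$ switching points are allowed, where $K\ge4$ and $1\le j\le K/2$. We consider countable state models with the usual compactness and continuity conditions and with reward rates in $[-1,1]$, and we measure losses per unit of discounted time. For equality constraints the worst-case loss has the exact order $\sqrt j/K$. For inequality constraints it equals $2/(K+1)$ when $j=1$. In general it lies between constant multiples of $\sqrt\lambda/K$ and $\sqrt{\lambda\ln\lambda}/K$, where $\lambda=2+j/\ln K$. Thus, under inequality constraints, the number of switching points that can be given up at a loss of order $1/K$ is of order $\ln K$. The constants do not depend on the number of states, the jump intensities, or the discount rate.

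*Key words:* continuous time jump Markov decision process; constraints; switching policy; lower bound; discrepancy

*MSC2020 subject classification:* Primary: 90C40; secondary: 52A40

## 1. Introduction

We study how far the number of switching points can be reduced in a constrained discounted continuous time jump Markov decision process (CTJMDP). Feinberg (2004) proved that such a problem can be solved without randomization, provided that the controller may change actions between jumps. With $K$ constraints, there is an optimal stationary policy that prescribes at most $K$ such changes, counted over all states. Simple examples show that $K$ cannot be lowered if an exact solution is required. They leave open how much the last few switching points are worth.

We construct examples in which giving up $j\le K/2$ switching points forces a loss of order $\sqrt j/K$ under equality constraints, and of order $\sqrt{1+j/\ln K}/K$ under inequality constraints. We then prove that, for reward rates in $[-1,1]$, the first family of examples is the worst possible up to a constant. The second is the worst possible up to a factor of order $\sqrt{\ln(2+j/\ln K)}$. The logarithm in the second lower bound is therefore a real effect. Under inequality constraints, about $\ln K$ switching points together have the same worst-case price as one, up to a constant. Under equality constraints they do not.

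The bound $K$ originates in discrete time, where it limits the number of randomizations; see Ross (1989) and Feinberg and Shwartz (1996). Later work represents optimal policies by finitely many deterministic ones in increasingly general models; see Guo and Song (2011), Feinberg and Rothblum (2012), and Feinberg et al. (2020). These results concern exact solutions. Simchi-Levi et al. (2019) relate switching budgets to the number of resource constraints in learning problems, with a focus on how regret grows with the horizon.

For a model with one state, our question concerns sparse convex combinations, which were studied by Althöfer (1994) and Lipton and Young (1994). The closest result is the approximate Carathéodory theorem of Reis and Rothvoss (2022). It approximates a convex combination of points of $[-1,1]^K$ by an average of $m\le K$ of them, with error $O(\sqrt{\ln(2K/m)/m})$ in the maximum norm. In our range this gives $O(K^{-1/2})$ for every $j$. Discarding the $j$ least used actions gives $O(j/K)$. The correct order $\sqrt j/K$ is the geometric mean of these two estimates, so our bounds improve on them even for one state. Tinarrage (2026) obtains sharp dimension-dependent constants for a related problem, with equal weights and the Euclidean norm.

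With several states there is a further difficulty. A policy with few switching points corresponds to a low-dimensional face of the polytope of occupation measures, and a mixture of few vertices need not lie on such a face. Moreover, deleting one action can change the distribution of the whole process (Remark 4.3).

Our upper bound for equality constraints follows the partial coloring approach of Spencer (1985) and Gluskin (1989); see also Rothvoss (2017). That method fixes a constant fraction of the coordinates at once. We need to fix only about $j$ coordinates, with a correspondingly smaller error, and we prove a version that does so. For inequality constraints we also use the fact that slack can be moved repeatedly from one constraint to another.

Section 2 gives the definitions and states the results. Section 3 constructs the examples. Section 4 reduces the upper bounds to statements about polytopes, which are proved in §5 for equality constraints and in §6 for inequality constraints. Section 7 discusses the remaining gap. The appendix contains three lemmas on convex sets.

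## 2. Definitions and main results

We consider a CTJMDP with the following elements:

(i) a finite or countable state space $X$, an initial distribution $\mu$, and a discount rate $\alpha>0$;

(ii) nonempty compact sets $D(x)$ of available actions, contained in a Borel space;

(iii) jump intensities $q(y|x,a)$, $y\ne x$, whose sums $q(x,a)$ are bounded, with $q(y|x,a)$ and $q(x,a)$ continuous in $a$;

(iv) reward rates $r_k(x,a)\in[-1,1]$, $k=0,\dots,K$, continuous in $a$.

Rewards earned at jumps can be included in the reward rates (Feinberg 2004, Corollary 4.4). Condition (iv) then refers to the resulting rates. For a strategy $\pi$, let

$$V_k(\pi)=\alpha\,\mathbb E^\pi_\mu\int_0^\infty e^{-\alpha t}r_k(X_t,A_t)\,dt .$$

A *switching stationary policy* uses the action $\varphi(x,t)$ when the process has been in state $x$ for time $t$ since the last jump. It is *$m$-switching* if the functions $\varphi(x,\cdot)$ are right-continuous step functions with at most $m$ discontinuities in total.

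Fix numbers $C_1,\dots,C_K$. The problem with *inequality constraints* is to maximize $V_0$ over all strategies subject to $V_k\ge C_k$, $k=1,\dots,K$. The problem with *equality constraints* requires $V_k=C_k$ instead. For a feasible problem with optimal value $V^*$, the *loss* of a policy $\varphi$ is, respectively,

$$\max\Big\{V^*-V_0(\varphi),\ \max_{1\le k\le K}\big(C_k-V_k(\varphi)\big)\Big\}
\quad\text{or}\quad
\max\Big\{V^*-V_0(\varphi),\ \max_{1\le k\le K}\big|C_k-V_k(\varphi)\big|\Big\}.$$

Take the infimum of the loss over $(K-j)$-switching stationary policies, and then the supremum over feasible problems satisfying (i)–(iv). We denote the result by $E^{\ge}(K,j)$ for inequality constraints and by $E^{=}(K,j)$ for equality constraints. Both are nondecreasing in $j$.

Throughout the paper, $K\ge4$ and $1\le j\le K/2$ are integers, and

$$\lambda=2+\frac{j}{\ln K}.$$

The letter $C$ without a subscript denotes an absolute constant, which may change from one statement to another. We do not optimize it.

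**Theorem 2.1.** *For problems with equality constraints,*

$$\frac{\sqrt j}{2K}\le E^{=}(K,j)\le C\,\frac{\sqrt j}{K}.$$

**Theorem 2.2.** *For problems with inequality constraints:*

(i) $E^{\ge}(K,1)=2/(K+1)$;

(ii) $\displaystyle \frac{\sqrt\lambda}{14K}\le E^{\ge}(K,j)\le C\,\frac{\sqrt{\lambda\ln\lambda}}{K}.$

The upper bounds in Theorems 2.1 and 2.2(ii) are achieved by policies with $V_0(\varphi)\ge V^*$. The two theorems immediately give the following thresholds.

**Corollary 2.3.** *Let $K\to\infty$ and $1\le j=j(K)\le K/2$. Then $E^{=}(K,j)=O(1/K)$ if and only if $j=O(1)$, while $E^{\ge}(K,j)=O(1/K)$ if and only if $j=O(\ln K)$.*

## 3. Lower bounds

Each example has one absorbing state and $N$ actions. Let $w_a$ be the discounted fraction of time during which action $a$ is used. Every probability vector $w$ is attainable, and $V_k=\sum_a w_ar_k(a)$. A nonrandomized strategy with at most $K-j$ switches uses at most $K-j+1$ actions.

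In each example, $C_k$ is the value of $V_k$ at the uniform vector, so the problem is feasible. We write $x_a=w_a-1/N$. Then $V_k-C_k=\langle r_k,x\rangle$.

**Example 3.1 (equality constraints).** Let $N=K+1$, $r_0=0$, and

$$r_k(a)=\cos\frac{\pi k(a-1/2)}{N},\qquad k=1,\dots,K,\quad a=1,\dots,N.$$

These vectors form an orthogonal basis of the hyperplane $\sum_ax_a=0$, and each has squared length $N/2$. A $(K-j)$-switching policy omits at least $j$ actions. Therefore

$$\sum_{k=1}^K\langle r_k,x\rangle^2=\frac N2\sum_ax_a^2\ge\frac j{2N}.$$

Its loss is at least $\sqrt{j/(2KN)}\ge\sqrt j/(2K)$. This proves the lower bound in Theorem 2.1.

**Example 3.2 (one missing switching point).** Let the actions be $0,\dots,K$. For $k=0,\dots,K$, set $r_k(k)=1$ and $r_k(a)=-1$ for $a\ne k$. The inequality constraints require $w_k\ge1/(K+1)$ for $k\ge1$, so the uniform vector is optimal. Omitting action $k$ causes a shortfall of $2/(K+1)$ in criterion $k$. Hence $E^{\ge}(K,j)\ge2/(K+1)$.

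The argument of Example 3.1 does not apply to inequalities, because the sum of squares may come from a few constraints that are satisfied with large slack. The next example uses the standard approximation of an identity matrix by the Gram matrix of nearly orthogonal sign vectors; see, e.g., Alon (2009). A few additional constraints control the low-rank part.

**Example 3.3 (inequality constraints).** Let $j\ge4$, and put

$$h=\lfloor j/4\rfloor,\qquad N=K-2h,\qquad M=\sqrt{\frac{h}{6\ln K}}.$$

There are vectors $g_1,\dots,g_N\in\{-1,1\}^h$ such that

$$|\langle g_a,g_b\rangle|\le \frac hM\quad\text{for } a\ne b,
\qquad
\Big\|\sum_{a\in J}g_a\Big\|_1\le\frac{h^2}M\quad\text{whenever } |J|=h. \tag{3.1}$$

To see this, choose all signs independently and uniformly. By Hoeffding's inequality, the first condition fails with probability at most $N^2e^{-h/(2M^2)}\le1/K$. For a fixed $J$ and a fixed $\xi\in\{-1,1\}^h$, the probability that $\sum_{a\in J}\langle g_a,\xi\rangle>h^2/M$ is at most $e^{-h^2/(2M^2)}=K^{-3h}$. Thus the second condition fails with probability at most $(2K)^hK^{-3h}\le2/K^2$. The two failure probabilities sum to less than one.

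Let $r_0=0$. The first $N$ constraints have the reward rates

$$r_k(a)=M\,I\{a=k\}-\frac Mh\langle g_k,g_a\rangle,\qquad k=1,\dots,N. \tag{3.2}$$

These rates belong to $[-1,1]$, because $r_k(k)=0$ and (3.1) holds. The other $2h$ constraints have the reward rates $a\mapsto\pm g_a(l)$, $l=1,\dots,h$.

Consider a $(K-j)$-switching policy with loss $\rho$, and let $\xi=\sum_ax_ag_a$. The last $2h$ constraints give $\|\xi\|_\infty\le\rho$. The policy omits at least $N-(K-j+1)=j-2h-1\ge h$ actions. Let $J$ consist of $h$ of them. For $k\in J$ we have $x_k=-1/N$, and therefore

$$-\rho\le\langle r_k,x\rangle=-\frac MN-\frac Mh\langle g_k,\xi\rangle .$$

Averaging over $k\in J$ and using (3.1), we obtain

$$\frac MN\le\rho+\frac M{h^2}\Big\|\sum_{k\in J}g_k\Big\|_1\|\xi\|_\infty\le2\rho .$$

Since $h\ge j/7$, it follows that

$$E^{\ge}(K,j)\ge\frac1{13K}\sqrt{\frac j{\ln K}}. \tag{3.3}$$

The lower bound in Theorem 2.2(ii) follows from Example 3.2 when $j\le169\ln K$, and from (3.3) otherwise.

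## 4. Reduction of CTJMDPs to polytopes

Call $P$ a *standard polytope* if it is the nonempty intersection of the probability simplex in some $\mathbb R^N$ with an affine subspace. Let $w\in P$ have support $S$. A *direction at $w$* is a vector that is supported on $S$, has zero sum, and is parallel to the affine subspace. Let $n(w)$ be the dimension of the space of directions at $w$. This is the dimension of the face that contains $w$ in its relative interior.

**Lemma 4.1.** *For every feasible problem of either type, there are a standard polytope $P\subset\mathbb R^N$, a point $w^*\in P$, and vectors $f_0,\dots,f_K\in[-1,1]^N$ such that:*

(i) *$(\langle f_k,w^*\rangle)_{k=0}^K$ is the performance vector of an optimal strategy;*

(ii) *for every $w\in P$ there is an $n(w)$-switching stationary policy $\varphi$ with $V_k(\varphi)=\langle f_k,w\rangle$, $k=0,\dots,K$.*

**Proof.** Consider the following discrete-time model. After action $a$ is chosen in state $x$, the process moves to $y$ with probability $q(y|x,a)/(\alpha+q(x,a))$. With the remaining probability $\alpha/(\alpha+q(x,a))$, it stops and pays $r_k(x,a)$ in criterion $k$. The stopping probabilities are bounded away from zero. A randomized stationary policy $\sigma$ in this model has $m$ *additional actions* if $\sum_x(|\operatorname{supp}\sigma(\cdot|x)|-1)=m$.

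We use two results of Feinberg (2004), stated in our normalization.

(a) A feasible CTJMDP with finitely many inequality constraints has an optimal strategy whose performance vector is the expected payoff vector of a randomized stationary policy with finitely many additional actions (Theorems 4.5 and A.9, and Corollaries 5.3 and 7.3).

(b) The expected payoff vector of a randomized stationary policy with at most $m$ additional actions is the performance vector of an $m$-switching stationary policy (formula (5.2) and Corollary 5.3).

An equality is a pair of inequalities, so (a) applies to both types of problems. Let $\sigma$ be the resulting policy, let $Y$ be the finite set of states where it randomizes, and let $\mathcal E=\{(x,a):x\in Y,\ \sigma(a|x)>0\}$. We keep the actions of $\sigma$ fixed outside $Y$.

For $e\in\mathcal E$, run the process from the pair $e$ until it either stops or next enters $Y$. Let $p(y|e)$ be the probability that it enters $Y$ at $y$, and let $\kappa_e=1-\sum_{y\in Y}p(y|e)>0$. Let $f_k(e)\in[-1,1]$ be the expected payoff given that it stops first. Define $\nu(y)$, $\kappa_\circ$, and $f_k(\circ)$ in the same way for the process started from $\mu$, counting a visit to $Y$ at time zero. If $\kappa_\circ=0$, set $f_k(\circ)=0$.

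Let $\tau$ be a randomized stationary policy that agrees with $\sigma$ outside $Y$ and uses only pairs from $\mathcal E$ on $Y$. The expected numbers $u_e$ of uses of these pairs satisfy

$$\sum_{a:(y,a)\in\mathcal E}u_{y,a}=\nu(y)+\sum_{e\in\mathcal E}u_e\,p(y|e),\qquad y\in Y. \tag{4.1}$$

Conditioning on the last pair from $\mathcal E$ used before stopping, we find that the expected payoff of $\tau$ is

$$\kappa_\circ f_k(\circ)+\sum_eu_e\kappa_ef_k(e). \tag{4.2}$$

Conversely, let $u\ge0$ solve (4.1), and put $U(y)=\sum_au_{y,a}$. Define $\tau(a|y)=u_{y,a}/U(y)$ when $U(y)>0$, and let $\tau$ use a single pair from $\mathcal E$ at each other state of $Y$. Both $U$ and the vector of expected numbers of visits under $\tau$ solve $U=\nu+UP_\tau$, where $P_\tau(x,y)=\sum_a\tau(a|x)p(y|x,a)$. The row sums of $P_\tau$ are less than one, so this solution is unique. Thus $\tau$ generates $u$.

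Summing (4.1) over $Y$ gives $\kappa_\circ+\sum_eu_e\kappa_e=1$. Hence the vectors $w=(\kappa_\circ,(u_e\kappa_e)_e)$ form a standard polytope, and (4.2) equals $\langle f_k,w\rangle$. The point corresponding to $\sigma$ satisfies (i).

The policy $\tau$ constructed from $u$ has $|\operatorname{supp}u|-|\{y:U(y)>0\}|$ additional actions. If $U(y)=0$, the equation for $y$ in (4.1) involves no variable from $\operatorname{supp}u$. Counting variables and equations, we see that this number of additional actions is at most $n(w)$. Now (ii) follows from (b). □

From now on, $P$ is any standard polytope and $f_0,\dots,f_K\in[-1,1]^N$. For $w\in P$ with support $S$, define

$$L(w)=\{y\in\mathbb R^S:\ (w_iy_i)_{i\in S}\text{ is a direction at }w\},$$

$$v_i=(f_1(i),\dots,f_K(i))\in[-1,1]^K,\qquad Ty=\sum_{i\in S}w_iy_iv_i. \tag{4.3}$$

For a subspace $L\subset\mathbb R^S$ and $y\in L$ with $\|y\|_\infty=1$, let $\operatorname{rk}_L(y)$ be the dimension of the span of those coordinate functionals on $L$ that take the value $\pm1$ at $y$. It is at least one.

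**Lemma 4.2.** (i) *Let $L\subset L(w)$ be a subspace, and let $y\in L$ satisfy $\|y\|_\infty=1$. Then both points $w^\pm=(w_i(1\pm y_i))_i$ belong to $P$, and one of them satisfies $n(w^\pm)\le n(w)-\operatorname{rk}_L(y)/2$.*

(ii) *For every $w\in P$ there is $w'\in P$ with $n(w')\le K$, $\langle f_0,w'\rangle\ge\langle f_0,w\rangle$, and $\langle f_k,w'\rangle=\langle f_k,w\rangle$ for $k\ge1$.*

**Proof.** (i) Membership in $P$ is clear. The directions at $w^\pm$ are the directions at $w$ that vanish on $\{i:y_i=\mp1\}$. For one of the two signs, these conditions have rank at least $\operatorname{rk}_L(y)/2$ on $L$, and hence on $L(w)$.

(ii) If $n(w)>K$, there is a nonzero direction orthogonal to $f_1,\dots,f_K$. Choose its sign so that the value of $f_0$ does not decrease, and follow it until a coordinate vanishes. This lowers $n(w)$. Repeat the step as long as necessary. □

In view of these lemmas, it remains to move from a point with $n(w)\le K$ to a point with $n(w)\le K-j$ at a small loss.

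**Remark 4.3.** Such a move may change the policy at all of its switching points. Changing the policy at one state only can be very costly. Let $K$ states form a cycle, let the two actions move left and right with a common intensity, and let $\mu$ be uniform. The symmetric policy has $K$ additional actions and a uniform occupation measure. Delete the left action at state $0$ and change nothing else. As the intensity tends to infinity, the fraction of time spent at $y=1,\dots,K-1$ tends to $2(K-y)/K^2$. The mean of the sine or cosine of the angle therefore changes by an amount that does not vanish as $K\to\infty$. By symmetry, the same holds for every single deletion.

## 5. Problems with equality constraints

The main step is the following partial coloring statement.

**Proposition 5.1.** *Let $w$ be a positive probability vector on a finite set $S$, let $v_i\in[-1,1]^K$ for $i\in S$, and define $T$ by (4.3). Let $L\subset\mathbb R^S$ be a subspace with $K-j\le\dim L\le K$. Then there is $y\in L$ such that*

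$$\|y\|_\infty=1,\qquad \operatorname{rk}_L(y)\ge j/4,\qquad \|Ty\|_\infty\le C\sqrt j/K .$$

We shall select about $j/2$ coordinates one at a time, so that a certain volume grows quickly. To measure this volume we use the change of density of Lewis (1978). For an $r\times K$ matrix $A$ of rank $r\ge1$ without zero columns, let

$$\Psi(A)=\inf_d\ \det\big(A\operatorname{diag}(d)^{-1}A^{\mathsf T}\big)^{1/2}, \tag{5.1}$$

where $d$ ranges over positive probability vectors in $\mathbb R^K$. Lemma A.1 describes the minimizer and compares $\Psi(A)$ with the volume of $A[-1,1]^K$.

**Lemma 5.2.** *Let $w$ and $v_i$ be as in Proposition 5.1, and let $A$ be as above with $r<K$. Suppose that vectors $b_i\in\mathbb R^K$ satisfy*

$$z=\sum_iw_i\langle b_i,z\rangle v_i\qquad\text{for all }z\in\ker A. \tag{5.2}$$

*Then, for some $i$, the matrix $A'$ obtained by appending the row $b_i$ to $A$ has rank $r+1$, and*

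$$\Psi(A')\ge\tfrac25(K-r)\Psi(A).$$

**Proof.** Take $d$, $H$, and $g_k$ from Lemma A.1. For $v\in\mathbb R^K$, put

$$\xi(v)=\sum_kd_kv(k)g_k=H^{-1/2}Av,\qquad (Rv)(k)=v(k)-\langle g_k,\xi(v)\rangle .$$

By (A.1), $R$ is a projection onto $\ker A$, and $|\xi(v)|^2\le\sum_kd_kv(k)^2$. Apply $R$ to (5.2) and take the trace on $\ker A$. This gives

$$K-r=\sum_iw_i\langle b_i,Rv_i\rangle .$$

Fix $i$ such that $z=Rv_i$ satisfies $\langle b_i,z\rangle\ge K-r$. Since $z\in\ker A$, the matrix $A'$ has rank $r+1$.

Let $d'$ be any positive probability vector, and put $G=\sum_kd'_kg_kg_k^{\mathsf T}$. By (A.1), $G$ has trace $r$, so its largest eigenvalue $\theta$ is at least one. Applying $x\le e^{x-1}$ to the other eigenvalues gives $\det G\le\theta e^{1-\theta}$. Since $|\xi(v_i)|\le1$, we also have

$$\Big(\sum_kd'_kz_k^2\Big)^{1/2}\le1+\sqrt\theta\le2\sqrt\theta. \tag{5.3}$$

The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

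$$1=\det\Big(\sum_kd_kg_kg_k^{\mathsf T}\Big)^2\le\det G\cdot\det\Big(\sum_k\frac{d_k^2}{d'_k}g_kg_k^{\mathsf T}\Big).$$

Consequently,

$$\det\big(A\operatorname{diag}(d')^{-1}A^{\mathsf T}\big)\ge\frac{\det H}{\det G}\ge\Psi(A)^2\,\frac{e^{\theta-1}}\theta. \tag{5.4}$$

Appending $b_i$ multiplies this Gram determinant by the squared distance from $b_i$ to the row space of $A$, measured in the norm $(\sum_kb(k)^2/d'_k)^{1/2}$. The row space is orthogonal to $z$. By (5.3), the distance is therefore at least $(K-r)/(2\sqrt\theta)$. Together with (5.4), this yields

$$\det\big(A'\operatorname{diag}(d')^{-1}A'^{\mathsf T}\big)^{1/2}\ge(K-r)\Psi(A)\,\frac{e^{(\theta-1)/2}}{2\theta}.$$

The last factor is smallest at $\theta=2$, where it equals $\sqrt e/4>2/5$. Take the infimum over $d'$. □

**Proof of Proposition 5.1.** We may assume that $T$ is injective on $L$. Indeed, $\dim L\le K$, so arbitrarily small perturbations of the $v_i$ within the cube make it injective. Along a sequence of such perturbations tending to zero, we can pass to a subsequence on which the vectors $y$ converge and the set $\{i:|y_i|=1\}$ is constant. The limit has the required properties.

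Choose $b_i\in\mathbb R^K$ such that $y_i=\langle b_i,Ty\rangle$ for all $y\in L$. Let

$$Z=\Big\{z\in TL:\ \sum_kz_k=0\Big\}.$$

Its codimension $c$ in $\mathbb R^K$ satisfies $1\le c\le j+1$. By (4.3), the identity in (5.2) holds on $Z$. Let the rows of a matrix $A_\varnothing$ form a basis of $Z^\perp$. This matrix has no zero column, because $(1,\dots,1)\in Z^\perp$. For $I\subset S$, let $A_I$ be $A_\varnothing$ with the rows $b_i$, $i\in I$, appended.

Put $s=c+\lceil j/2\rceil$, so that $s\le3j$. If $r<s$, then $r\le(3j+1)/2$, and hence $K-r\ge K/4-1/2\ge K/8$. By Lemma 5.2, any $A_I$ of full row rank with fewer than $s$ rows can be extended by one row so that $\Psi$ is multiplied by at least $K/20$.

Among the sets $J$ of size $\lceil j/2\rceil$ for which $A_J$ has full row rank, choose one that maximizes $\Psi(A_J)$. Any $I\subset J$ can be extended as just described to a competitor of $J$. Therefore

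$$\Psi(A_J)\ge(K/20)^{|J\setminus I|}\,\Psi(A_I),\qquad I\subset J. \tag{5.5}$$

Let $\rho=20e^{16}\sqrt s/K$ and $B_I=A_I[-\rho,\rho]^K\subset\mathbb R^c\times\mathbb R^I$. Then $B_I$ is a coordinate projection of $B_J$. Call $I\subset J$ *shattered* if $\{0\}\times[-1,1]^I\subset B_I$. Write $t=t(I)=c+|I|$, and let $\omega_t$ be the volume of the Euclidean unit ball in $\mathbb R^t$. Lemmas A.1 and A.2 give

$$\Big(\frac{2\rho}{\sqrt s}\Big)^s\Psi(A_J)\le\operatorname{vol}B_J\le\sum_{I\text{ shattered}}2^{s-t}\omega_t\rho^t\,\Psi(A_I).$$

Dividing by the left-hand side and using (5.5), we obtain

$$1\le\sum_{I\text{ shattered}}\omega_t\Big(\frac{\sqrt s}2\Big)^te^{-16|J\setminus I|}. \tag{5.6}$$

Since $e^{-\pi|x|^2}$ has integral one on $\mathbb R^t$, a ball of radius $\sqrt s/2$ has volume at most $e^{\pi s/4}\le e^{3j}$. Suppose that every shattered set had fewer than $j/4$ elements. Then $|J\setminus I|>j/4$ in each term of (5.6), and the sum would be at most $2^je^{3j}e^{-4j}<1$. Thus some shattered set $I$ has $|I|\ge j/4$.

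For every $\xi\in[-1,1]^I$ there is now a vector $z\in Z$ with $\|z\|_\infty\le\rho$ and $\langle b_i,z\rangle=\xi_i$ for $i\in I$. Hence the projection of the symmetric convex set $\{y\in L:\|Ty\|_\infty\le\rho\}$ on $\mathbb R^I$ contains $[-1,1]^I$. Lemma A.3 provides the required $y$. □

**Corollary 5.3.** *If $w^0\in P$ and $n(w^0)\le K$, then there is $w\in P$ such that $n(w)\le K-j$, $\langle f_0,w\rangle=\langle f_0,w^0\rangle$, and*

$$|\langle f_k,w-w^0\rangle|\le C\sqrt j/K,\qquad k=1,\dots,K.$$

**Proof.** Start at $w=w^0$. As long as $n(w)>K-j$, the subspace

$$L=\Big\{y\in L(w):\ \sum_iw_iy_if_0(i)=0\Big\}$$

has dimension between $K-j$ and $K$. Proposition 5.1 and Lemma 4.2(i) lower $n(w)$ by at least $j/8$. This step preserves the value of $f_0$ and changes each other criterion by $O(\sqrt j/K)$. At most eight steps are needed. □

**Proof of Theorem 2.1.** The lower bound is Example 3.1. For the upper bound, apply Lemma 4.2(ii) to the point $w^*$ of Lemma 4.1, then apply Corollary 5.3, and finally use Lemma 4.1(ii). □

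## 6. Problems with inequality constraints

We first find the exact price of one switching point.

**Proof of Theorem 2.2(i).** The lower bound is Example 3.2. By Lemmas 4.1 and 4.2(ii), for the upper bound it is enough to consider a point $w$ in the relative interior of a $K$-dimensional face $F$. Let $\rho=2/(K+1)$. On the affine hull of $F$, define

$$\ell_k(w')=\langle f_k,w'-w\rangle+\rho,\qquad Q=\{w':\ \ell_k(w')\ge0,\ k=0,\dots,K\}.$$

We must show that $Q$ meets the relative boundary of $F$.

If it does not, then $Q$ lies in the relative interior of $F$. It is then a bounded $K$-dimensional polyhedron given by $K+1$ inequalities, and so it is a simplex. Its barycentric coordinates are $\ell_k/\max_Q\ell_k$. At $w$ they sum to one, which gives $\max_Q\ell_k\ge(K+1)\rho=2$ for some $k$. Thus $\langle f_k,\cdot\rangle$ varies by at least $2$ on $Q$, and by more than $2$ on $F$. This contradicts $f_k\in[-1,1]^N$. □

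For larger $j$, we relax all constraints by the same amount and regard the slacks, divided by their sum, as a probability vector $p$. We remove one switching point at a time and keep the total slack fixed. The process can continue until $p$ becomes too concentrated. We measure concentration by

$$\mathcal H(p)=\sum_{k=1}^Kp_k\ln(Kp_k).$$

Each step is orthogonal to the gradient of $\mathcal H$. This device is familiar from deterministic discrepancy algorithms; see Levy et al. (2017).

We use two known facts about $n\times n$ real matrices, $n\ge2$. The constants $c_A$ and $c_J$ are absolute and positive.

(R1) If a matrix differs from the identity by at most $\varepsilon$ in every entry, where $n^{-1/2}\le\varepsilon\le1/8$, then its rank is at least $c_A\ln n/(\varepsilon^2\ln(1/\varepsilon))$ (Alon 2009, Theorem 1.1).

(R2) Suppose that the entries of a matrix are $\langle x_k,x'_l\rangle$, where all $x_k$ and $x'_l$ lie in a Euclidean unit ball. Then for every $\eta>0$ it is within $\eta$, entrywise, of a matrix of rank at most $c_J\eta^{-2}\ln n$. This follows by polarization from the lemma of Johnson and Lindenstrauss (1984). For $\eta\ge1$ the zero matrix suffices.

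**Lemma 6.1.** *There is an absolute constant $K_0$ with the following property. For $K\ge K_0$ and $j\le K^{1/3}$, there are positive numbers $\beta\le C\sqrt{\lambda\ln\lambda}$ and $\gamma\le C\sqrt{\ln\lambda}$, depending only on $\lambda$, for which the following holds. Let $w$, $v_i$, and $T$ be as in Proposition 5.1. Let $L\subset\mathbb R^S$ be a subspace with $\dim L\ge K-j-2$, and let $p$ be a positive probability vector with $\mathcal H(p)\le(\ln K)/8$. Then there is $y\in L$ with $\|y\|_\infty=1$ such that $z=Ty$ satisfies*

$$|z_k|\le\beta p_k\quad(k=1,\dots,K),\qquad\sum_k\frac{z_k^2}{p_k}\le\gamma^2. \tag{6.1}$$

**Proof.** Put $c_0=c_A/1024$. Choose an absolute constant $B\ge128$ with $B^2/(1+2\ln B)>2/c_0$, and let

$$\beta=B\sqrt{\lambda\ln\lambda},\qquad\gamma^2=\frac{2c_J}{c_0}\ln\beta .$$

Since $\lambda\ge2$, we have $\beta\ge128$ and $\ln\beta\le(1+2\ln B)\ln\lambda$. Hence $\gamma$ has the stated order, and

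$$\frac{\beta^2}{\ln\beta}>\frac{2\lambda}{c_0}. \tag{6.2}$$

Choose $K_0\ge256$ so large that $\beta\le8K^{1/4}$ whenever $K\ge K_0$ and $j\le K^{1/3}$.

Suppose that the required $y$ does not exist. Let $\|\cdot\|_*$ be the norm whose unit ball is given by (6.1). Then $\|y\|_\infty\le\|Ty\|_*$ on $L$. In particular, $T$ is injective on $L$, and $TL$ has codimension at most $j+2$. By the Hahn–Banach theorem, each functional $Ty\mapsto y_i$ extends to $\mathbb R^K$ with dual norm at most one. The dual ball of a maximum of two norms is the convex hull of the two dual balls. The extension can therefore be written as $b_i'+b_i''$, where

$$\sum_lp_l|b_i'(l)|\le\frac1\beta,\qquad\sum_lp_l\,b_i''(l)^2\le\frac1{\gamma^2}. \tag{6.3}$$

Define the $K\times K$ matrices

$$G'_{kl}=\sum_iw_iv_i(k)b_i'(l),\qquad G''_{kl}=\sum_iw_iv_i(k)b_i''(l).$$

By (4.3), $G'+G''$ acts as the identity on $TL$. Thus $F=\mathrm{Id}-G'-G''$ has rank at most $j+2$.

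Let $U$ be the set of indices $l$ that satisfy

$$\sum_iw_i|b_i'(l)|\le\frac8\beta,\qquad\sum_iw_i\,b_i''(l)^2\le\frac9{\gamma^2},\qquad p_l\le K^{-1/2}.$$

By (6.3) and Markov's inequality, the first two conditions fail on sets of $p$-measure at most $1/8$ and $1/9$. Since $x\ln x\ge-1/e$, the positive terms of $\mathcal H(p)$ sum to at most $\mathcal H(p)+1/e\le(\ln K)/4$. So the third condition fails on a set of $p$-measure at most $1/2$. It follows that $p(U)\ge1/4$ and

$$|U|\ge\sqrt K/4\ge K^{1/4}.$$

Restrict all matrices to $U\times U$. The entries of $G'$ are at most $8/\beta$ in absolute value. The entries of $G''$ are inner products in $L^2(w)$ of vectors of lengths at most $1$ and $3/\gamma$. Apply (R2) to $\gamma G''/3$ with $\eta=\gamma/\beta$. We obtain a matrix $\widetilde G$ that is within $3/\beta$ of $G''$ entrywise and satisfies

$$\operatorname{rank}\widetilde G\le c_J\frac{\beta^2}{\gamma^2}\ln K=\frac{c_0}2\,\frac{\beta^2\ln K}{\ln\beta}.$$

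The matrix $F+\widetilde G$ is within $\varepsilon=16/\beta$ of the identity. Our choices ensure that $|U|^{-1/2}\le\varepsilon\le1/8$. By (R1),

$$\operatorname{rank}(F+\widetilde G)\ge c_0\frac{\beta^2\ln K}{\ln\beta}.$$

The last two estimates and (6.2) give $j+2>\lambda\ln K=j+2\ln K$, a contradiction. □

**Proposition 6.2.** *If $w^0\in P$ and $n(w^0)\le K$, then there is $w\in P$ such that $n(w)\le K-j$, $\langle f_0,w\rangle=\langle f_0,w^0\rangle$, and*

$$\langle f_k,w-w^0\rangle\ge-C\sqrt{\lambda\ln\lambda}/K,\qquad k=1,\dots,K.$$

**Proof.** If $K<K_0$ or $j>K^{1/3}$, then $j\le C\lambda\ln\lambda$, and Corollary 5.3 applies. Otherwise take $\beta$ and $\gamma$ from Lemma 6.1, and put

$$s=\max\{2\beta,\ \gamma\sqrt{8\lambda}\},\qquad p_k(w)=\frac1K+\frac{\langle f_k,w-w^0\rangle}s .$$

Starting from $w^0$, we lower $n(w)$ by at least one at each step and stop when $n(w)\le K-j$. We maintain the following conditions after $t\le j$ steps: the value of $f_0$ is unchanged, $p=p(w)$ is a positive probability vector, and $\mathcal H(p)\le t\gamma^2/s^2$. They hold for $t=0$, and they imply

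$$\mathcal H(p)\le\frac j{8\lambda}\le\frac{\ln K}8 .$$

Suppose that $n(w)>K-j$. Let $L$ consist of the vectors $y\in L(w)$ such that

$$\sum_iw_iy_if_0(i)=0,\qquad\sum_k(Ty)_k=0,\qquad\sum_k(Ty)_k\ln(Kp_k)=0. \tag{6.4}$$

Then $\dim L\ge K-j-2$. Take $y$ and $z$ from Lemma 6.1. By Lemma 4.2(i), one of the points $w^\pm$ has a smaller value of $n$. We move to that point.

The new slack vector is $p'=p\pm z/s$. By (6.1) and (6.4), it sums to one and satisfies $p'_k\ge p_k/2$. Using (6.4) and $\ln x\le x-1$, we get

$$\mathcal H(p')-\mathcal H(p)=\sum_kp'_k\ln\frac{p'_k}{p_k}\le\sum_k\frac{(p'_k-p_k)^2}{p_k}\le\frac{\gamma^2}{s^2}.$$

Thus the conditions are preserved. At the final point, $p_k>0$ means that $\langle f_k,w-w^0\rangle>-s/K$, and $s\le C\sqrt{\lambda\ln\lambda}$. □

**Proof of Theorem 2.2(ii).** The lower bound was proved in §3. The upper bound follows from Lemmas 4.1 and 4.2(ii) and Proposition 6.2. □

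## 7. Conclusion

For reward rates in $[-1,1]$ and $j\le K/2$, we have found the exact order of the price of $j$ switching points under equality constraints. Up to a constant, models with many states and fast jumps are no worse than a model with one state. Under inequality constraints, we have found the exact price for $j=1$ and the exact range $j=O(\ln K)$ in which the price stays of order $1/K$.

We have not determined the exact order under inequality constraints when $j/\ln K\to\infty$. There the bounds differ by a factor of order $\sqrt{\ln\lambda}$.

This factor cannot be removed from Proposition 6.2 for general standard polytopes. For $h=4^r$ with $r\ge2$, the Kerdock code provides $K=h^2/2$ vectors $g_a\in\{-1,1\}^h$ with $|\langle g_a,g_b\rangle|\le\sqrt h$ for $a\ne b$ (MacWilliams and Sloane 1977, Chapter 15). Let $w^0$ be uniform on $K$ points, and let $P$ consist of the probability vectors with $\sum_a(w_a-w_a^0)g_a=0$. Define $f_k$ by (3.2) with $M=\sqrt h$. On $P$ we have $\langle f_k,w-w^0\rangle=\sqrt h\,(w_k-1/K)$. For $j=h+2$, every point with $n(w)\le K-j$ has a zero coordinate. Its shortfall is therefore $\sqrt h/K$, which has the order $\sqrt{\lambda\ln\lambda}/K$.

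We do not know whether a polytope with this property can arise from equations (4.1). Any improvement of the upper bound in Theorem 2.2(ii) for these $K$ and $j$ would have to use their special form.

## Appendix. Three lemmas on convex sets

The first lemma is essentially known; see Lewis (1978) and Ball (1991). We include the short proof.

**Lemma A.1.** *Let $A$ be an $r\times K$ matrix of rank $r\ge1$ with nonzero columns $A^1,\dots,A^K$. The infimum in (5.1) is attained at some $d$. For $H=A\operatorname{diag}(d)^{-1}A^{\mathsf T}$ and $g_k=H^{-1/2}A^k/d_k$,*

$$\sum_kd_kg_kg_k^{\mathsf T}=\mathrm{Id},\qquad|g_k|^2=r\quad(k=1,\dots,K). \tag{A.1}$$

*Furthermore,*

$$(2/\sqrt r)^r\,\Psi(A)\le\operatorname{vol}\big(A[-1,1]^K\big)\le\omega_r\Psi(A).$$

**Proof.** In the positive semidefinite order,

$$A\operatorname{diag}(d)^{-1}A^{\mathsf T}\succeq AA^{\mathsf T}+(1/d_k-1)A^k(A^k)^{\mathsf T}.$$

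So the determinant tends to infinity as any $d_k\to0$, and a minimizer exists. The first identity in (A.1) follows from the definition of $H$. The derivative of $\ln\det H$ with respect to $d_k$ is $-|g_k|^2$, and at the minimizer it does not depend on $k$. Taking the trace in the first identity gives the second.

The cube lies in the ellipsoid $\sum_kd_kz_k^2\le1$, whose image under $A$ has volume $\omega_r\Psi(A)$. This proves the upper bound.

For an $r$-element set $I$ of columns, write $d_I=\prod_{k\in I}d_k$ and $\delta_I=|\det(g_k)_{k\in I}|$. Hadamard's inequality gives $\delta_I\le r^{r/2}$, and the Cauchy–Binet formula gives $\sum_Id_I\delta_I^2=1$. By the formula for the volume of a zonotope,

$$\operatorname{vol}\big(A[-1,1]^K\big)=2^r\sum_I\big|\det(A^k)_{k\in I}\big|=2^r\Psi(A)\sum_Id_I\delta_I\ge2^rr^{-r/2}\Psi(A).\qquad\square$$

The next lemma is a volume analogue of the Sauer–Shelah lemma, in the spirit of the cell-counting argument of Rudelson and Vershynin (2006). Here and below, symmetric means symmetric about the origin.

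**Lemma A.2.** *Let $B\subset\mathbb R^c\times\mathbb R^J$ be compact, convex, and symmetric, where $c\ge1$ and $J$ is finite. For $I\subset J$, let $B_I$ be its projection on $\mathbb R^c\times\mathbb R^I$. Then*

$$\operatorname{vol}B\le\sum_{I:\ \{0\}\times[-1,1]^I\subset B_I}2^{|J\setminus I|}\operatorname{vol}B_I .$$

**Proof.** For a compact convex set $Q$ and a coordinate $i$, consider the erosion $Q'=\{x:x+[-e_i,e_i]\subset Q\}$ and the projection $Q''$ that deletes coordinate $i$. An interval of length $l$ erodes to one of length $(l-2)^+$. By Fubini's theorem,

$$\operatorname{vol}Q\le\operatorname{vol}Q'+2\operatorname{vol}Q''.$$

Apply this inequality successively to all coordinates in $J$. We obtain $\operatorname{vol}B\le\sum_I2^{|J\setminus I|}\operatorname{vol}Q_I$, where $Q_I$ results from erosion in the coordinates of $I$ and projection in the others. Induction on the number of processed coordinates gives

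$$Q_I+\big(\{0\}\times[-1,1]^I\big)\subset B_I.$$

In particular, $\operatorname{vol}Q_I\le\operatorname{vol}B_I$. If $Q_I$ is nonempty, then $B_I$ contains a translate of $\{0\}\times[-1,1]^I$. By symmetry and convexity, it contains that set itself. □

The last lemma is a nonlinear version of an observation of Milman (1970): an $h$-dimensional subspace of $\mathbb R^S$ contains a nonzero vector that attains its maximum norm at $h$ coordinates.

**Lemma A.3.** *Let $S$ be finite, let $L\subset\mathbb R^S$ be a subspace, and let $Q\subset L$ be convex and symmetric. Suppose that the projection of $Q$ on $\mathbb R^I$ contains $[-1,1]^I$ for a nonempty $I\subset S$. Then there is $y\in Q$ with $\|y\|_\infty=1$ and $\operatorname{rk}_L(y)\ge|I|$.*

**Proof.** Let $h=|I|$. For each $\epsilon\in\{-1,1\}^I$ choose $y^\epsilon\in Q$ with projection $\epsilon$, in such a way that $y^{-\epsilon}=-y^\epsilon$. For $\xi\in[-1,1]^I$, put

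$$Y(\xi)=\sum_\epsilon\Big(\prod_{i\in I}\frac{1+\epsilon_i\xi_i}2\Big)y^\epsilon .$$

This map is odd and continuous, its values lie in $Q$, and the projection of $Y(\xi)$ is $\xi$. On the boundary of the cube, $\|Y(\xi)\|_\infty\ge1$. Hence $y(\xi)=Y(\xi)/\|Y(\xi)\|_\infty$ is an odd continuous map from this boundary to $Q$.

Let $e_i^*\in L^*$ be the coordinate functionals. Their subsets span only finitely many subspaces. So there is a linear map $\Gamma:L^*\to\mathbb R^{h-1}$ that is injective on each such subspace of dimension less than $h$. For $0<\delta<1$, define

$$\phi_\delta(y)=\sum_{i\in S}\operatorname{sign}(y_i)\,\big(|y_i|-1+\delta\big)^+e_i^* .$$

The map $\phi_\delta$ is odd and continuous. If $\|y\|_\infty=1$, the functional $\phi_\delta(y)$ is nonzero, because its value at $y$ is positive.

By the Borsuk–Ulam theorem, $\Gamma\phi_\delta(y(\xi_\delta))=0$ for some boundary point $\xi_\delta$. By the choice of $\Gamma$, the functionals $e_i^*$ with $|y_i(\xi_\delta)|>1-\delta$ span a space of dimension at least $h$. Let $\delta\to0$ along a sequence on which this set of indices is constant and $\xi_\delta$ converges to some $\xi$. Then $y(\xi)$ has the required properties. □
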